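# Global Convergence and Entropic Traps in an Adaptive Covering Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract—The Kiefer–Wolfowitz covering algorithm of Bucklew and Sethares moves squares over an unknown target using only labeled random points. Its averaged dynamics can stop far from a good cover. This paper shows that the algorithm itself does not. For any number of unit squares and any target made of unit cells, it reaches a globally optimal cover, to any fixed accuracy, in a number of steps polynomial in the inverse stepsize 1/μ. No restarts or injected noise are needed, although the cost is nonsmooth and the sampling noise is degenerate. The degree of the polynomial cannot be bounded independently of the problem: with n squares it can be at least n/10 − O(1), even though the cost surface has no barrier to climb.**

## I. Introduction

An adaptive covering algorithm receives random points, each marked as inside or outside a target, and adjusts a collection of simple shapes until they match it. Bucklew and Sethares [1] studied several such algorithms through an ordinary differential equation (ODE), which describes the first $O(1/\mu)$ iterations at stepsize $\mu$. Their guarantees are local, and they suggest deleting and reviving shapes to avoid poor equilibria.

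One of their algorithms, of Kiefer–Wolfowitz type, works directly with sharp-edged squares. Its cost has plateaus of nonoptimal local minima. For example, when too many squares crowd into one part of the target, the overlap can be redistributed at no cost. The ODE is at rest there, but the algorithm keeps moving. This suggests a question.

> If the algorithm is simply left running, does it find a best cover, and how long does that take?

We answer this for equal squares and targets made of cells of the same size. The target may be disconnected or have holes, and there may be too few or too many squares. The algorithm finds a best cover in time polynomial in $1/\mu$ (Theorem 1). The worst-case degree grows at least linearly with the number of squares (Theorem 2).

General results for fixed-stepsize nonsmooth algorithms give convergence toward critical points [2]. Saddle avoidance theorems such as [3] do not apply to plateaus of local minima. Global convergence has been obtained through restarts [4], and through decreasing stepsizes with injected noise or random perturbation directions [5]. Some related kernel fitting problems have no spurious local minima at all [6].

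The closest results on convergence time are [7] and [8]. For reversible Langevin diffusions with smooth potentials, Holley, Kusuoka, and Stroock [7] determine the relaxation time up to polynomial factors, using the explicit Gibbs measure. For stochastic gradient descent with a smooth cost and nondegenerate noise, Azizian *et al.* [8] find the exponential rate of the global convergence time. When there is no barrier, their result says only that this time is subexponential. We obtain polynomial upper and lower bounds without smoothness, reversibility, or nondegeneracy.

Slow relaxation without barriers is known in physics as entropic trapping [9]. Larsson [10] recently derived a candidate limit for Langevin dynamics on the singular zero set of an analytic potential. That limit favors high-dimensional strata. Theorem 2 quantifies a similar effect for the covering algorithm.

Section II describes the algorithm and its cost. Section III states the convergence theorem, Section IV gives examples and the lower bound, and Section V concludes. Proofs are in the Appendix.

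## II. The Algorithm and Its Cost Surface

To keep the squares in the sampled region, we work on the torus $(\mathbb R/L\mathbb Z)^2$, with $L$ an integer. The target $T$ is a union of $m$ cells of the integer grid. Let $K_s$ be the indicator of $s+[0,1)^2$. The parameter $w=(x,y)\in\mathbb R^{2n}$ lists the corners $(x_i,y_i)$ of $n$ squares. The error and the cost are
$$e_w=I_T-\sum_{i=1}^nK_{(x_i,y_i)},\qquad J(w)=\int e_w^2 .$$
Since $e_w$ is integer valued, $J\ge|\int e_w|=|m-n|$. Placing the squares on distinct cells, target cells first, attains this bound. Hence $J_*:=\min J=|m-n|$.

Fix $\gamma>0$ and put
$$c=\sqrt\mu,\qquad \delta=\gamma c/2,\qquad h=\gamma c^2/(2L^2).$$
At each step the algorithm of [1, Section IV-E] draws an independent uniform point $X$ and changes all coordinates simultaneously by
$$\begin{aligned}\Delta x_i&=\delta\,e_w(X)\,[K_{(x_i+c,y_i)}(X)-K_{(x_i-c,y_i)}(X)],\\ \Delta y_i&=\delta\,e_w(X)\,[K_{(x_i,y_i+c)}(X)-K_{(x_i,y_i-c)}(X)].\end{aligned}\tag{1}$$
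Denote the resulting Markov chain by $W_k$.

Let $\lambda$ be the $L$-periodic version of $(1-|s|)_+$. Expanding the square gives
$$J=m+n+2\sum_{i<j}\lambda(x_i-x_j)\lambda(y_i-y_j)-2\sum_i\sum_{(k,l)}\lambda(x_i-k)\lambda(y_i-l),\tag{2}$$
where $(k,l)$ runs over the lower left corners of target cells.

Put $x_0=y_0=0$. A *form* is one of the functions $x_i-x_j$ or $y_i-y_j$, with $0\le j<i\le n$. A *wall* is a hyperplane on which a form equals an integer. The walls divide the parameter space into relatively open bounded *faces*, finitely many modulo $L$. Each face is the product of an $x$-face and a $y$-face, and the vertices are the integer points. By (2), on each closed face $J$ is affine in $x$ and affine in $y$.

*Proposition 1:* Every configuration is joined to a global minimizer of $J$ by a path along which $J$ does not increase.

Such a path may have to leave a large plateau through a single edge. The proposition therefore does not tell us whether (1) will find it.

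## III. Global Convergence Analysis

We make the following assumptions.

A1) $L\ge m+n+3$.

A2) $1/\delta$ is an integer.

A3) For every form $\alpha$ and every $j\in\{0,\pm1,\pm2\}$, $\operatorname{dist}(\alpha(W_0)+jc,\ \delta\mathbb Z)\ge\mu$.

*Theorem 1:* Fix $T,L,n,\gamma$ satisfying A1, and let $\epsilon>0$. There are $A,\kappa,\mu_0>0$ such that, for all $\mu<\mu_0$ and $W_0$ satisfying A2 and A3,
$$P\{J(W_k)>|m-n|+\epsilon\}\le e^{-\kappa/\sqrt\mu}\qquad\text{for every }k\ge\mu^{-A}.$$

The sampling noise can vanish in directions that separate nearly aligned squares. The proof shows that it never vanishes in a direction that translates a whole aligned group lying off the grid. We then build test functions that vary only in such directions. These show that the chain follows the path of Proposition 1, or finds a lower cost on the way, with probability at least a power of $\mu$.

*Remarks*

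1) Coordinates change by multiples of $\delta$, so A3 persists for all time. A uniformly random start satisfies it with probability $1-O(\sqrt\mu)$. Some such condition is necessary, since coincident squares receive identical updates forever. Assumption A2 makes A3 invariant under integer shifts.

2) The proof also applies when the labels have i.i.d. additive errors that are bounded, integer valued, of mean zero, and zero with positive probability.

3) The exponent $A$ comes from a compactness argument and is not explicit.

## IV. Examples

### A. Enough Squares

Suppose $n\ge m$. Then $J\ge\int|e_w|=n-m+2\int(e_w)_+$, and the last integral is the uncovered area of the target. By Theorem 1, this area is at most $\epsilon/2$ after polynomially many steps, except with probability $e^{-\kappa/\sqrt\mu}$. Surplus squares therefore do not prevent covering, and none are needed.

### B. A Crowded Bar

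Let $T$ be the bar $[0,n-1)\times[0,1)$ together with one cell at distance at least 2 from it. Then $m=n$ and $J_*=0$. Spread all $n$ squares evenly along the bar:
$$x_j=j-1-\frac{j}{n+1},\qquad y_j=0.\tag{3}$$

*Theorem 2:* Assume A1 and $n>n_0:=36+4/\gamma$. Suppose each coordinate of $W_0$ is within $\sqrt\mu$ of (3). With probability tending to one as $\mu\to0$,
$$J(W_k)\ge2\qquad\text{for all }k\le\mu^{-(n-n_0)/10}.$$

One unit of excess length is shared among $n-1$ overlaps and two protruding ends, so the plateau is an $n$-dimensional simplex. A square can leave at no cost only when it carries all of the excess. This happens only on certain edges of the simplex, which a high-dimensional random motion rarely approaches.

## V. Conclusion

For cell targets, the algorithm's own sampling noise gives global convergence in polynomial time. However, no single time scale $\mu^{-A}$ serves all targets, and the ODE sees none of the slow ones.

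We have not found the exact exponent, nor an upper bound linear in $n$. The argument also uses equal squares and an aligned target. It remains open which other shapes and targets have costs without barriers.

## Appendix

Throughout, $c$ is small, and $C,\kappa$ are positive constants independent of $c$ that may change from line to line. For a face $F$, let $V_F$ be its direction space, $\Pi_F$ the orthogonal projection onto $V_F$, and $\nabla_F$ the gradient along $F$. A vector is *pure* if its $x$-part or its $y$-part vanishes. States of the chain satisfying A3 lie on no wall, so $\nabla J$ exists there.

Call $Y$ *accessible* from $X$ if there is $A$ such that, from every state in $X$ satisfying A3, the chain hits $Y$ within $c^{-A}$ steps with probability at least $c^A$. The sets may depend on $c$. Accessibility is transitive by the strong Markov property.

The first step below is pipage rounding [11]. The use in Lemmas 2–5 of functions that ignore motion within clusters is adapted from $N$-body scattering theory [12], [13].

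*Proof of Proposition 1:* In a face of positive dimension, choose a pure direction. The cost is affine along it, so we can reach a face of lower dimension without increasing the cost. Repeating this leads to a vertex.

At a vertex, the error has a constant value $e(Q)\le1$ on each cell $Q$, and it is zero on some cell. If all these values differ by at most one, then $J=|\sum e(Q)|=J_*$.

Otherwise choose cells with $e(Q^*)-e(Q)\ge2$ at minimal grid distance $d$. Then $e(Q)\le-1$, so $Q$ holds a square. Let $Q'$ follow $Q$ on a shortest path to $Q^*$. Sliding any square from $Q$ to $Q'$ changes $J$ linearly, with slope
$$2\,(e(Q)-e(Q')+1).\tag{4}$$
If $d=1$, this is at most $-2$. If $d>1$, minimality forces $e(Q')=e(Q)+1$. The slope is then zero, and the new vertex has smaller $d$. Hence the procedure ends at a minimizer. □

### A. Mean and Variance of a Step

Let $D_cJ$ be the vector of central difference quotients of $J$ with increment $c$. Since $J$ depends affinely on each indicator $K_{(x_i,y_i)}$, the increment $\Delta$ satisfies
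$$E\Delta=-hD_cJ(w),\qquad|\Delta|\le Cc,\qquad E|\Delta|^2\le Cc^3.\tag{5}$$
The last bound holds because $\Delta=0$ unless $X$ is within $c$ of a side of a square.

Let $z\in F$ and $v\in V_F$. Suppose that whenever $\alpha(v)\ne0$, the numbers $\alpha(w)$ and $\alpha(z)$ lie between the same consecutive integers, with $\alpha(w)$ farther than $c$ from both. Differencing (2) term by term gives
$$\langle D_cJ(w),v\rangle=\langle\nabla_FJ(z),v\rangle+O(|w-z|\,|v|).\tag{6}$$
Indeed, the difference quotient of a factor $\lambda(\alpha-k)$ enters multiplied by $\alpha(v)$, and it equals the derivative when $\alpha(v)\ne0$.

*Lemma 1:* Suppose $\alpha(v)=0$ whenever $\operatorname{dist}(\alpha(w),\mathbb Z)\le5c$. Then $E\langle v,\Delta\rangle^2\ge\kappa c^3|v|^2$.

*Proof:* Suppose the largest coordinate of $v$ in absolute value is an $x$-coordinate, with value $v_*\neq0$. Link $i,j\in\{0,\dots,n\}$ if $x_i-x_j$ is within $5c$ of an integer, and let $\mathcal C$ be the component of that coordinate. Then $v=v_*$ on $\mathcal C$, and $0\notin\mathcal C$. The vertical sides of the squares of $\mathcal C$ lie in $I+\mathbb Z$ for an interval $I$ of length $O(c)$. All other vertical sides and grid lines are farther than $5c$ from $I+\mathbb Z$.

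Take a horizontal line that crosses a square of $\mathcal C$ and is farther than $c$ from all horizontal sides. The heights of such lines have measure at least $1/2$. Since $n<L$, the squares of $\mathcal C$ cover some, but not all, of the $L$ gaps between translates of $I$. Thus the error $e$ on this line has different values $e_-\ne e_+$ on the two sides of some translate. Within $2c$ of that translate,
$$\langle v,\Delta\rangle=\delta v_*\,e(X)\,[e(X+c)-e(X-c)].$$

Extend $e$ by the constants $e_\pm$, and let $(e_j)$ be its values on a progression of spacing $c$. Suppose $e_j(e_{j+1}-e_{j-1})=0$ for all $j$. Then $e_je_{j+1}$ is constant, equal to both $e_-^2$ and $e_+^2$. If the constant is zero, then $e_-=e_+=0$. If not, then $e_{j+1}=e_{j-1}$ for all $j$, and again $e_-=e_+$. Both cases are contradictions.

So every progression has a nonzero term, and $|\langle v,\Delta\rangle|\ge\delta|v_*|$ on a set of length at least $c$ in the line. Integrate over the height. □

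### B. Descent

Put $\omega_\alpha=n$ if $\alpha$ involves the index 0, and $\omega_\alpha=1$ otherwise. Let $q$ be the 1-periodic function equal to $s(1-s)$ on $[0,1]$, and let $\Theta(z)=\sum_\alpha\omega_\alpha q(\alpha(z))$. Since $q(s)+s^2$ is convex, for small $\rho$ the problem
$$P_\rho w=\arg\min_z\ \tfrac12|z-w|^2+\rho\Theta(z)$$
is uniformly strongly convex. Its solution $z$ is characterized by $w=z+\rho\xi$, with $\xi\in\partial\Theta(z)$ bounded. Hence $P_\rho w$ is Lipschitz in $(w,\rho)$ and lies within $C\rho$ of $w$. If $z\in F$, then
$$\Pi_F(w-z)=\rho\nabla_F\Theta(z).\tag{7}$$

We also need a *conical version*. Keep only the walls containing a given point or segment, and translate them to the origin. Their faces are cones. Define $P$ as above using only these forms, with $q(s)=|s|$ and $\rho=1$.

*Lemma 2:* If $\alpha(P_\rho w)\notin\mathbb Z$, then $\alpha(w)$ lies between the same consecutive integers, at distance at least $\rho/2$ from both. In the conical version, if $\alpha(Pw)\ne0$, then $\alpha(w)$ has the same sign and $|\alpha(w)|\ge1/2$.

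*Proof:* By symmetry, and since $|w-z|\le C\rho$, it suffices to treat a fractional part $s$ of $\alpha(z)$ in $(0,1/(8n)]$.

For $\alpha=x_i$ we have $\xi_i\ge n(1-2s)-(n-1)\ge1/2$. For $\alpha=x_i-x_j$ with $i,j\ne0$, subgradients of $q$ decrease by at most $2s$ under a shift by $s$. Pairing the terms belonging to each third index gives $\xi_i-\xi_j\ge2(1-2s)-4ns\ge1/2$.

In the conical version the retained pairs are those within the classes of an equivalence relation. The same estimates hold without the terms in $s$. □

Define the martingale $N_k=W_k-W_0+h\sum_{j<k}D_cJ(W_j)$. Let $W(t)=W_{\lfloor t/h\rfloor}$, and let $Z(t)$ interpolate $W_k-N_k$ linearly at the times $kh$. Then $Z'=-D_cJ(W)$.

Freedman's inequality [14] says that a real martingale started at zero, with increments bounded by $b$ and total conditional variance at most $V$, ever reaches absolute value $r$ with probability at most $2\exp(-r^2/(2V+2br))$. By (5), for fixed $\rho>0$,
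$$P\{\max_{kh\le2}|N_k|>\rho/20\}\le e^{-\kappa/c}.\tag{8}$$

*Lemma 3:* Let $\rho(t)$ be small and continuously differentiable, and suppose $|Z-W|+c\le\rho/10$ on a time interval. Put $z=P_\rho Z$ and $g=\nabla_FJ(z)$, where $F$ is the face containing $z(t)$. Then $|z-W|\le C\rho$ and, almost everywhere,
$$z'=-g+O(\rho+|\rho'|),\qquad (J\circ z)'\le-|g|^2+C(\rho+|\rho'|)|g|.\tag{9}$$

*Proof:* The path $z$ is Lipschitz. At almost every point of $\{t:z(t)\in F\}$, derivatives can be computed within that set. There $z'\in V_F$ and $(J\circ z)'=\langle g,z'\rangle$. Differentiating (7) gives
$$z'=-\Pi_FD_cJ(W)-\rho'\nabla_F\Theta-\rho(\nabla_F^2\Theta)z'.$$
By Lemma 2 and (6), $\Pi_FD_cJ(W)=g+O(\rho)$. □

For each level $a$ there is $\eta>0$ such that, on every face,
$$|\nabla_FJ|^2\ge\kappa|J-a|\qquad\text{when }|J-a|\le2\eta.\tag{10}$$
To see this, extend $J|_F$ to a polynomial of degree at most two on the affine hull of $F$. Either its gradient is bounded away from zero, or it has a single critical value $a_F$ and, by diagonalization, $|\nabla_FJ|^2\ge\kappa|J-a_F|$. Take $4\eta$ smaller than every nonzero $|a_F-a|$.

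*Lemma 4:* For each $a$ there is $M$ such that $\{J\le a-\eta\}$ is accessible from $\mathcal L=\{J\le a-Mc\}$.

*Proof:* Split the time interval $[0,c^{-1/2}]$ at the points $4^jc$, $j\ge0$. By (5) and Doob's inequality, on a block of length $\ell$ the martingale oscillates by at most $C\sqrt{c\ell}$ with conditional probability at least $1/2$. There are $O(\log(1/c))$ blocks, so all these events hold with probability at least a power of $c$. On their intersection, Lemma 3 applies with $\rho(t)=C\sqrt{c(t+c)}$.

First consider $t\le1$, and put $S=\int_0^1|g|^2$. By (9), the path $z$ has diameter at most $C(\sqrt S+\sqrt c)$. It visits boundedly many faces. Let $I_F$ be the set of times spent in $F$, and let $g_F=\inf_{I_F}|g|$. On $I_F$ we have $|g|\le g_F+C(\sqrt S+\sqrt c)$. Also $\int_{I_F}\rho'\le C\sqrt{c|I_F|}$ and $g_F^2|I_F|\le S$. Summing over faces,
$$\int_0^1(\rho+\rho')|g|\le C\sqrt{cS}+Cc.$$
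Therefore
$$J(z(1))\le J(W_0)-S+C\sqrt{cS}+Cc\le a-(M-C)c.$$

For $t\ge1$, put $f=a-J(z)$. By (9) and (10), $f'\ge\kappa f-Cct$ while $0\le f\le2\eta$. For large $M$, integration gives $f(t)\ge ce^{\kappa(t-1)}$ until $f$ reaches $2\eta$. This happens by time $O(\log(1/c))$, and then $J(W)\le a-2\eta+C\rho\le a-\eta$. □

### C. Motion Along a Plateau

*Lemma 5:* In the conical setting, let $f$ be continuous and linear on each face. There is a function $\chi_f$, homogeneous of degree two and with Lipschitz gradient, such that $0\le\chi_f\le Cf_+^2$ and
$$\nabla\chi_f(z)=\sum_Fm_F\nabla_Ff,\qquad m_F\ge0,\qquad\kappa f_+(z)\le\sum_Fm_F\le Cf_+(z).\tag{11}$$
The sum is over faces with $\nabla_Ff\ne0$ in the closure of the face of $z$. In particular, on each wall $\nabla\chi_f$ is tangent to that wall. If $v$ lies in all the walls and $f(v)=0$, then $\chi_f$ is invariant under translation along $v$.

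*Proof:* Let $\phi$ be a smooth probability density supported in the ball of radius $1/4$. Choose $R$ so that $|f(Pz')-f(z)|\le R/4$ whenever $|z-z'|\le1/4$. Define
$$u=\phi*\min\{1,((f\circ P)/R-1)_+\},\qquad\chi_f(z)=\int_0^\infty s\,u(z/s)\,ds.$$
The function $u$ has bounded derivatives. It vanishes where $f\le R/2$ and equals one where $f\ge3R$.

By (7), $\nabla(f\circ P)=\nabla_Ff$ almost everywhere on $P^{-1}(F)$. By Lemma 2, if $|z'-z|\le1/4$, then the face of $Pz'$ lies in the closure of the face of $z$. Thus $\nabla u(z)$ is a nonnegative combination of the stated vectors. Its total weight is at most $1/R$, with equality when $5R/4<f(z)<7R/4$.

For $f(z)>0$,
$$\nabla\chi_f(z)=\int_{f(z)/(3R)}^{2f(z)/R}\nabla u(z/s)\,ds,$$
which gives (11). The Hessian is the integral of $s^{-1}\nabla^2u(z/s)$ over the same range, so it is bounded. Where $f\le0$, both $\chi_f$ and its gradient vanish. The last assertion follows from $P(z+tv)=Pz+tv$. □

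*Lemma 6:* Let $\sigma=\pm1$, and let $\nabla\psi$ be $C_0$-Lipschitz. There are $\beta,R$, depending on $\psi$ only through $C_0$, with the following property. Suppose that at a state $w$:

1) $|\alpha(\nabla\psi)|\le C_0c$ whenever $\operatorname{dist}(\alpha(w),\mathbb Z)\le5c$;

2) $R^2c^2\le\psi\le C_0$ and $|\nabla\psi|^2\ge\psi$;

3) $\sigma\langle\nabla\psi,\nabla J\rangle\le C_0c$.

Then $u=\psi_+^{\sigma\beta}$ satisfies $Eu(w+\Delta)\ge(1+c^3)u(w)$.

*Proof:* Put $g=\nabla\psi(w)$, so that $|g|\ge Rc$. By 1), $g$ is within $Cc$ of a vector $v$ as in Lemma 1. By (6) with $z=w$, $\langle D_cJ,v\rangle=\langle\nabla J,v\rangle$. Hence, for large $R$, the increment $\Delta\psi$ satisfies
$$\sigma E\Delta\psi\ge-Cc^3,\qquad E(\Delta\psi)^2\ge\kappa c^3|g|^2,\qquad|\Delta\psi|\le Cc|g|.$$
For $\beta\ge2$,
$$(1+s)_+^{\sigma\beta}\ge1+\sigma\beta s+\kappa\min(\beta^2s^2,\beta|s|),$$
because the left side is convex, with second derivative at least $\kappa\beta^2$ for $|s|\le1/\beta$. Taking $s=\Delta\psi/\psi$ gives
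$$\frac{Eu(w+\Delta)}{u(w)}\ge1+\frac{\beta c^3}{\psi}\,[\kappa\min(\beta,R)-C].$$
Choose $\beta$ and $R$ large. □

In both applications below, we stop the chain when it leaves a region where 1)–3) hold. Before stopping, $u$ lies between fixed powers of $c$. The factor $1+c^3$ therefore shows that stopping occurs within $c^{-4}$ steps, except with probability smaller than every power of $c$.

Fix a level $a$, with $M$ and $\mathcal L$ as in Lemma 4. Call a point $p$ with $J(p)=a$ *good* if $\mathcal L$ is accessible from $\{|w-p|\le Rc\}$ for every $R$.

*Lemma 7:* If $p$ is good, then $\mathcal L$ is accessible from a neighborhood of $p$ that does not depend on $c$. In particular, the good points are open in $\{J=a\}$.

*Proof:* Use the walls through $p$. For small $z$,
$$J(p+z)=a+H(z)+B(z),$$
where $H$ and $B$ are continuous, and on each cone $H$ is linear and $B$ is bilinear. Thus $\langle z,\nabla J\rangle=2(J-a)-H$. For each face in (11), $\langle\nabla_FH,\nabla J\rangle=|\nabla_FH|^2+O(|z|)$. Hence $\langle\nabla\chi_H,\nabla J\rangle\ge\kappa H_+$ near $p$.

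Take $\psi=|z|^2+A\chi_H$ with $A$ large. Outside $\mathcal L$,
$$\langle\nabla\psi,\nabla J\rangle\ge4(J-a)\ge-4Mc.$$
Homogeneity gives $\langle z,\nabla\psi\rangle=2\psi$, so $|\nabla\psi|^2\ge4\psi$. The gradient is Lipschitz and tangent to the walls, which gives 1).

So Lemma 6 applies with $\sigma=-1$ on $\{R^2c^2\le\psi<r^2\}\setminus\mathcal L$, for a small fixed $r$. Enlarge $R$ so that one step cannot take $\psi$ from this region to below $c^2$.

Start in the region with $\psi\le r^2/2$, so that $u\ge2^\beta r^{-2\beta}$. An exit with $\psi\ge r^2$ has $u\le r^{-2\beta}$, and every exit has $u\le c^{-2\beta}$. By optional stopping, the chain reaches $\mathcal L\cup\{|z|\le Rc\}$ with probability at least $\kappa c^{2\beta}$. Now use the goodness of $p$. □

*Lemma 8:* Let $v$ be a pure unit vector. Suppose that $p+tv$ has cost $a$ and is good for all small $t>0$. Write $w=p+tv+\zeta$ with $\zeta\perp v$.

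a) If $v$ is parallel to the face of $p$, then $p$ is good.

b) In any case there is $A_1$ such that, for every $R_1$, the set $\mathcal L$ is accessible from $\{A_1(c+|\zeta|)\le t\le R_1c\}$.

*Proof:* Use the walls containing the segment. For small $t>0$ and small $|\zeta|/t$, (2) gives
$$J=a+H(\zeta)+tG(\zeta)+B(\zeta),\qquad\nabla J=\nabla H+t\nabla G+O(|\zeta|).\tag{12}$$
Here $H$ and $G$ are continuous, linear on each cone, and invariant along $v$, while $B$ is bilinear on each cone. In case a), every wall through $p$ contains the segment, so (12) holds for all small $t$ and $\zeta$.

Let $\tilde H=H+\epsilon_0G$, with $\epsilon_0$ small. Put $\tau=t+bc$, where $b=0$ in case b), and $b>0$ will be chosen in case a). Define
$$\psi=\tau^2-A|\zeta|^2-A'(\chi_H+\chi_{\tilde H}).$$
We work in the region $\{\psi\ge R^2c^2,\ \tau>0,\ t<t_0\}\setminus\mathcal L$, where $|\zeta|\le\tau/\sqrt A$. The constants are chosen in the order $\epsilon_0$, then $t_0\le\epsilon_0/3$ small, then $A\ge1$ large, then $A'$ large.

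Suppose first that $t\ge bc$, so $\tau\le2t$. As in Lemma 7, $\langle\nabla\chi_H,\nabla J\rangle\ge\kappa H_+$. For a face occurring in (11) for $\tilde H$,
$$\langle\nabla_F\tilde H,\nabla J\rangle=\langle\nabla_FH+\epsilon_0\nabla_FG,\ \nabla_FH+t\nabla_FG+O(|\zeta|)\rangle.$$
If $\nabla_FH\ne0$, this is at least $\kappa$, by the choice of $\epsilon_0$ and $t_0$. Otherwise $\nabla_FG\ne0$, and it is at least $\kappa t$, by the choice of $A$. Hence $\langle\nabla\chi_{\tilde H},\nabla J\rangle\ge\kappa t\tilde H_+$.

By (12), $\langle v,\nabla J\rangle=G$ and $\langle\zeta,\nabla J\rangle=2(J-a)-H-tG$. Put $\theta=(2\tau+2At)/\epsilon_0$, so that $0\le\theta\le6At/\epsilon_0\le2A$. For large $A'$,
$$\begin{aligned}\langle\nabla\psi,\nabla J\rangle&\le-4A(J-a)+\theta\tilde H+(2A-\theta)H-\kappa A'(H_++t\tilde H_+)\\&\le4AMc.\end{aligned}$$

If instead $|t|<bc$, then $|\zeta|\le2bc$. The terms containing $G$ are $O(b^2c^2)$, and (11) gives $\langle\nabla\chi_{\tilde H},\nabla J\rangle\ge-Cb^2c^2$. The term $2AH$ is still absorbed by $\chi_H$. So $\langle\nabla\psi,\nabla J\rangle\le(4AM+1)c$ for small $c$.

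Since $\partial_t\psi=2\tau$, we have $|\nabla\psi|^2\ge\psi$. For large $R$, any form within $5c$ of an integer belongs to a retained wall, and $\nabla\psi$ is tangent to those walls. Thus Lemma 6 applies with $\sigma=1$, and $\beta,R$ do not depend on $b$. For large $R$, one step cannot change the sign of $\tau$.

Start with $\tau>0$ and $\psi\ge2R^2c^2$. By optional stopping, with probability at least $\kappa c^{2\beta}$ the chain enters $\mathcal L$, or reaches $t\ge t_0$ with $|\zeta|\le2t_0/\sqrt A$. For large $A$, the latter states lie in the neighborhood that Lemma 7 provides for the good point $p+t_0v$.

Finally, $\psi\ge\tau^2-C|\zeta|^2$. This proves b). For a), given any ball of radius $R_1c$ about $p$, choose $b$ so that the starting conditions hold throughout it. □

### D. Leaving a Vertex

At a vertex Lemma 1 gives no information, so we exhibit suitable samples directly.

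*Lemma 9:* Let $p$ be a vertex of cost $a$, let $e(Q)\le-1$, and fix one of the four grid directions. For every $R$ there is $R_2$ such that, for every $R_1$, the union of the following two sets is accessible from $\{|w-p|\le Rc\}$:

- the set $\mathcal L$;
- the states in which one square of $Q$ is displaced in the given direction by between $R_1c$ and $(R_1+R_2)c$, and every other coordinate is within $R_2c$ of its value at $p$.

*Proof:* Let the direction be rightward, and number the cells of the row so that $Q$ is cell 0. A square's *offset* is its horizontal displacement from $p$.

We use only samples at heights in the middle half of the row. These change only offsets in that row. Mark the grid lines, the vertical sides, and the points at distance $c$ from those sides. By A2 and A3, the marks are at least $\mu$ apart. A sample "just left" or "just right" of a mark means one in the adjacent interval, and it has probability at least $\kappa\mu$. It therefore suffices to use a bounded number of such samples.

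The *leader* of a cell is its square of largest offset. To *push* it, sample just left of the point lying $c$ to the right of its left side. If the error there is negative, the leader moves right, and the other squares of its cell stay fixed. Squares of the preceding cell may move left, but only until the leader's offset exceeds theirs. So repeated pushes advance the leader as far as desired, while disturbing other squares by an amount independent of $R_1$.

The error is negative if the cell holds at least two squares, or if the sample is outside $T$. This settles every case except the following: $Q$ is outside $T$, it holds one square, that square has negative offset, and cell $-1$ is in $T$.

In that case, let $-l$ be the first cell to the left of $Q$ that is not a singly occupied target cell. Let $S_1,\dots,S_l$ be the squares of cells $-l+1,\dots,0$, with offsets $\xi_1,\dots,\xi_l$.

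*Cell $-l$ is an empty target cell.* Samples just left of $S_1$ have error $+1$ and move only $S_1$, to the left. Once $S_1$ is far enough away, the same is true of $S_2$, and so on. It is true of $S_l$ because $\xi_l<0$. For any fixed $R_3$ we can thus arrange $\xi_1<\dots<\xi_l\le-R_3c$. If all other coordinates had their values at $p$, the cost would be $a-2|\xi_l|$. The actual cost is therefore at most $a-2R_3c+CRc$, and the state is in $\mathcal L$ for large $R_3$.

*Cell $-l$ is outside $T$, or is a target cell with at least two squares.* In the second alternative, first push its leader to an offset above $2c$. Set $\xi_0=0$. While $\xi_l<0$, choose $i$ with $\xi_i<\xi_{i-1}$, and sample just right of the left side of $S_i$. This point is doubly covered or outside $T$, so the error is negative, and $S_i$ moves right by an amount in $[\delta,n\delta]$.

If $i\ge2$, then $S_{i-1}$ moves left by the same amount or stays fixed. If $i=1$, only squares of cell $-l$ can also move, and the prepared leader does not. Thus $\sum_ii\xi_i$ increases by at least $\delta$ at each step. By induction on $i$, we always have $\xi_i\le Rc+in\delta$. So the procedure ends with $\xi_l>0$, after a number of steps bounded in terms of $R$. Now $S_l$ can be pushed. □

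### E. Proof of Theorem 1

We first show that every point of cost $a>J_*$ is good.

*Segments.* Consider a segment of cost $a$ in a pure direction, whose interior lies in one face and whose far endpoint is good. Goodness extends backward from any good point by Lemma 7, and it passes to interior limit points by Lemma 8a. Hence all interior points are good. The near endpoint is also good if it lies in the same face.

*Vertices.* Use induction on the distance $d$ from the proof of Proposition 1, and apply Lemma 9 in the direction from $Q$ to $Q'$. If $d=1$, then by (4) the resulting states lie in $\mathcal L$ for large $R_1$. If $d>1$, then whichever square of $Q$ moves, its edge has constant cost and ends at a good vertex. The interior of that edge is therefore good. For large $R_1$, Lemma 9 leads to $\mathcal L$ or to a starting set of Lemma 8b.

*Other points.* Use induction on the dimension of the face $F$ containing $p$. If $\nabla_FJ(p)=0$, a pure direction gives a segment of constant cost to a face of lower dimension, so $p$ is good. If $\nabla_FJ(p)\ne0$, then $|\nabla_{F'}J|\ge\kappa$ near $p$ on every face $F'$, because $V_F\subset V_{F'}$. By (8) and Lemma 3, with a small constant $\rho$, the cost then falls by a fixed amount with probability tending to one.

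Now let $a$ be the infimum of the levels $a'$ for which $\{J\le a'\}$ is accessible from everywhere, and suppose $a>J_*$. By Lemma 7 and compactness modulo $L$, the set $\mathcal L$ is accessible from $\{J\le a+\eta'\}$ for some $\eta'>0$. It is therefore accessible from everywhere. Lemma 4 then contradicts the definition of $a$.

So $\mathcal G=\{J\le J_*+\epsilon/2\}$ is accessible from everywhere. By repeated trials, there is $A$ such that any $\lfloor\mu^{-A}\rfloor$ consecutive steps include a visit to $\mathcal G$, except with probability $e^{-1/c}$.

It remains to show that the cost stays low. We may assume $\epsilon\le\eta$, where $\eta$ belongs to the level $J_*$ in (10). Start in $\mathcal G$, fix a small $\rho$, and consider a block of $\lceil1/h\rceil$ steps. Outside the event in (8), the function $f=J(z)-J_*$ satisfies
$$f(0)\le\epsilon/2+C\rho,\qquad f'\le-\kappa f+C\rho^2.$$
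For $\rho$ small relative to $\epsilon$, the chain therefore has cost at most $J_*+\epsilon$ throughout the block, and it ends the block in $\mathcal G$.

Given $k\ge\mu^{-A}$, apply this from the first visit to $\mathcal G$ during the preceding $\lfloor\mu^{-A}\rfloor$ steps. A union bound over polynomially many blocks completes the proof. □

### F. Proof of Theorem 2

Write $x_j=j-1-s_j$, and set $s_0=0$, $s_{n+1}=1$, and $y_0=y_{n+1}=0$. Define
$$\ell_j=s_{j+1}-s_j,\qquad d_j=|y_{j+1}-y_j|,\qquad r_j=1-\ell_{j-1}^+-\ell_j^+.$$
The numbers $\ell_0,\dots,\ell_n$ are the overlaps and protrusions, and they sum to one.

Let $\Sigma=\{s:\ell_j\ge0\text{ for all }j\}$, with center $s^\circ_j=j/(n+1)$. Its vertex $V_i$ has $\ell_i=1$. For $1\le i\le n$, let $\Gamma_i$ be the line through $V_{i-1}$ and $V_i$. Let $\Omega$ be the set of states satisfying all of
$$\operatorname{dist}(s,\Sigma)\le c^{0.99},\quad|y_j|\le c^{0.55},\quad|s-V_i|\ge c^{0.22},\quad\operatorname{dist}(s,\Gamma_i)\ge c^{0.44}.\tag{13}$$
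In $\Omega$ the isolated cell is uncovered. Since $\int e_w=0$, this forces $J\ge2$. We bound the probability that each condition in (13) fails at the first exit from $\Omega$.

In $\Omega$ we have $r_j\ge\kappa c^{0.44}$. So within distance $c$ of $\Omega$, only consecutive squares overlap, and
$$J=\text{const}+2\sum_{j=0}^n\ell_j^+(1-d_j)+2\sum_{j=1}^n|y_j|.$$
Let $p_j$ be $(c-\ell_j)/(2c)$ truncated to $[0,1]$, and let $q_j=d_j+p_j(1-d_j)$. By (5),
$$E\Delta s_j=2h(q_{j-1}-q_j),\qquad y_jE\Delta y_j\le-2h(r_j|y_j|-c/4).\tag{14}$$
The term $c/4$ can be dropped when $|y_j|\ge c$.

*The first two conditions.* When $|y_j|\ge Cc$, the increments of $|y_j|$ have mean at most $-\kappa c^{2.44}$, second moment at most $Cc^3$, and size at most $Cc$. Thus $\exp(\kappa'c^{-0.56}|y_j|)$ is a supermartingale there, for small $\kappa'$.

Next let $\Phi(s)=\sum_j\varphi(\ell_j)$, where $\varphi$ is the negative part function averaged over shifts in $[-c,c]$. Then $\Phi$ is convex, $\Phi\ge\kappa\operatorname{dist}(s,\Sigma)$, and $\Phi\le Cc$ on $\Sigma$. Also $E\Delta s=-2h\nabla\Phi+o(h)$. Convexity gives $\langle\nabla\Phi,\nabla\operatorname{dist}\rangle\ge\kappa$ when the distance exceeds a large multiple of $c$. The Hessian of the distance is at most its reciprocal. Hence the distance has mean increment at most $-\kappa c^2$ there, and $\exp(\kappa'\operatorname{dist}(s,\Sigma)/c)$ is a supermartingale.

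Each excursion of either quantity therefore reaches its bound in (13) with probability at most $C\exp(-\kappa c^{-0.01})$. This is negligible over polynomially many steps.

*The last two conditions.* Fix $V_i$ or $\Gamma_i$, and let $u$ be $s$ minus its projection onto that set. Put $u_0=u_{n+1}=0$.

- For $V_i$: $u_j=s_j$ for $j\le i$, and $u_j=s_j-1$ for $j>i$. Let $I=\{i\}$, and consider the shell $c^{0.22}\le|u|\le c^{0.01}$.
- For $\Gamma_i$: the same formulas hold, except that $u_i=0$. Let $I=\{i-1,i\}$, and consider the shell $c^{0.44}\le|u|\le c^{0.23}$.

In the part of the shell within $\Omega$, we have $\ell_j\gg|u|$ and $p_j=0$ for $j\in I$. For $j\notin I$, we have $u_{j+1}-u_j=\ell_j$. With $\mathcal N=\{i-1,\dots,i+2\}\cap\{1,\dots,n\}$, define
$$\psi=|u|^2-\sum_{j\in\mathcal N}y_j^2-c^{0.95}|s-s^\circ|^2=(1+o(1))|u|^2.$$

We claim that
$$\sum_jd_j(u_{j+1}-u_j)\ge-\sum_{j\in\mathcal N}r_j|y_j|-o(c).\tag{15}$$
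Negative values of $\ell_j$ contribute $o(c)$, and terms with indices out of range are omitted below. For $V_i$, up to $o(c)$, the left side is at least
$$\begin{aligned}&\ell_{i-1}^+d_{i-1}+\ell_{i+1}^+d_{i+1}-(1-\ell_i)d_i\\&\qquad\ge-r_i|y_i|-r_{i+1}|y_{i+1}|-\ell_{i-1}^+|y_{i-1}|-\ell_{i+1}^+|y_{i+2}|.\end{aligned}$$
Here $\ell_{i\pm1}=o(1)$, while $r_{i-1}$ and $r_{i+2}$ are $1-o(1)$. For $\Gamma_i$, up to $o(c)$, the left side is at least
$$-r_i|y_i|-s_{i-1}|y_{i-1}|-(1-s_{i+1})|y_{i+1}|,$$
and $r_{i\pm1}\gg|u|\ge\max(s_{i-1},1-s_{i+1})$. This proves (15).

Summation by parts in (14) gives
$$\begin{aligned}h^{-1}\langle\nabla\psi,E\Delta\rangle\ge{}&4\sum_jq_j(u_{j+1}-u_j)+\sum_{j\in\mathcal N}(4r_j|y_j|-c)\\&+4c^{0.95}\sum_jq_j\Big(\frac1{n+1}-\ell_j\Big).\end{aligned}$$
If $p_j>0$, then $-2c^{0.99}\le\ell_j<c$. Together with (15), this yields
$$\langle\nabla\psi,E\Delta\rangle\ge h\Big(\kappa c^{0.95}\sum_jp_j-4c-o(c)\Big).\tag{16}$$

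Put $2\beta=n-n_0$. Since $|\Delta\psi|=o(\psi)$, Taylor's formula shows that $\psi^{-\beta}$ is a supermartingale in the shell, provided
$$E\Delta\psi\ge(1+o(1))\,\frac{\beta+1}{2\psi}\,E(\Delta\psi)^2.\tag{17}$$
If some $p_j\ge c^{0.01}$, the left side is at least $\kappa c^{2.96}$ by (16), and the right side is $O(c^3)$.

Otherwise every $\ell_j\ge(1-o(1))c$. Put $\nu=2c\delta^2/L^2=\gamma ch$. Except at a set of heights of measure $o(1)$, the error near the squares is $-1$ on overlaps and protrusions, and zero elsewhere. A sample at the remaining heights moves a square horizontally exactly when it lies in such a region, inside that square and within $c$ of a vertical side. The move has size $\delta$.

If the sample moves two squares, they are consecutive and move in opposite directions. Their overlap is then at most $2c$, so $|\langle u,\Delta s\rangle|\le2c\delta$. Consequently
$$E(\Delta s_j)^2=(1+o(1))\nu,\qquad E\langle u,\Delta s\rangle^2\le(1+o(1))\nu|u|^2.$$
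Also $E(\Delta y_j)^2\le8\nu$, since $|e_w|\le2$ and the relevant strips have area $4c$. With (16), we obtain
$$E\Delta\psi\ge\nu\,(n-33-4/\gamma-o(1)),\qquad E(\Delta\psi)^2\le(4+o(1))\nu\psi.$$
Since $n-33-4/\gamma=2(\beta+1)+1$, condition (17) holds in this case too.

The radii of each shell have ratio $c^{0.21}$. By optional stopping, after each entrance from outside, the chain crosses the inner boundary before leaving the shell or $\Omega$ in any other way with probability at most $Cc^{0.21(n-n_0)}$. There are at most $\mu^{-(n-n_0)/10}=c^{-0.2(n-n_0)}$ entrances in the stated time. Summing over these and over the $2n+1$ shells gives a probability tending to zero. □

## References

[1] J. A. Bucklew and W. A. Sethares, "The covering problem and μ-dependent adaptive algorithms," *IEEE Trans. Signal Processing*, vol. 42, 1994.

[2] P. Bianchi, W. Hachem, and S. Schechtman, "Convergence of constant step stochastic gradient descent for non-smooth non-convex functions," arXiv:2005.08513.

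[3] P. Bianchi, W. Hachem, and S. Schechtman, "Stochastic subgradient descent escapes active strict saddles on weakly convex functions," arXiv:2108.02072.

[4] K. L. Blackmore, R. C. Williamson, I. M. Y. Mareels, and W. A. Sethares, "Online learning via congregational gradient descent," *Math. Control Signals Syst.*, vol. 10, 1997.

[5] J. L. Maryak and D. C. Chin, "Global random optimization by simultaneous perturbation stochastic approximation," in *Proc. Winter Simulation Conf.*, 2001.

[6] T. J. Logarajah, J. Knoblauch, and L. Sharrock, "On the optimisation landscape of overparameterised weighted MMD," arXiv:2610.19861.

[7] R. A. Holley, S. Kusuoka, and D. W. Stroock, "Asymptotics of the spectral gap with applications to the theory of simulated annealing," *J. Funct. Anal.*, vol. 83, 1989.

[8] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "The global convergence time of stochastic gradient descent in non-convex landscapes: Sharp estimates via large deviations," arXiv:2503.16398.

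[9] F. Ritort, "Glassiness in a model without energy barriers," *Phys. Rev. Lett.*, vol. 75, 1995.

[10] M. Larsson, "Langevin dynamics along the zero set of real-analytic potentials," arXiv:2608.09840.

[11] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, vol. 8, 2004.

[12] G. M. Graf, "Asymptotic completeness for N-body short-range quantum systems: A new proof," *Commun. Math. Phys.*, vol. 132, 1990.

[13] D. Yafaev, "Radiation conditions and scattering theory for N-particle Hamiltonians," *Commun. Math. Phys.*, vol. 154, 1993.

[14] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.
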